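\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\MF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\title{From optimal values to generalization:\\ a derivative-free proof for NeurODEs and AutoencODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a continuous-time residual network on an infinite dataset is a mean-field optimal control problem. Cipriani, Fornasier and Scagliotti bounded the error caused by using finitely many data in terms of the Wasserstein distance, in regions where the empirical costs are uniformly strongly convex. Their proof differentiates the flow with respect to the control and establishes the convergence of the gradients of the costs. In this paper, we prove their theorem without derivatives, and without comparing trajectories driven by different controls. A single inequality bounds both the gap between the optimal values and the distance between the minimizers, and the result follows by subtracting the Tikhonov term. The argument also covers the ReLU activation and locally Lipschitz losses, and in this generality the rate is optimal.
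\end{abstract}

\section{Introduction}
A central question in machine learning is how well a network trained on finitely many examples performs on the distribution from which they come. For Residual Neural Networks \cite{He}, the question can be posed in the language of control theory. Indeed, as observed in \cite{E,HR}, their layers are Euler steps for a system
\begin{equation}\label{eq:ode}
\dot x(t)=\MF(t,x(t),\theta(t)),\qquad t\in[0,T],
\end{equation}
called a NeurODE after \cite{Chen}, in which the control $\theta$ collects the weights. Cipriani, Fornasier and Scagliotti \cite{CFS} showed that fields which are discontinuous in time can also describe layers of varying width, and they named the resulting models AutoencODEs.

Let $\Phi^\theta_{(0,t)}$ be the flow of \eqref{eq:ode}, let $\ell$ be a loss function, and let $\mu_0$ be the distribution of the input-label pairs. In the \emph{mean-field} formulation \cite{EHL,BCFH}, training consists in minimizing
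\begin{equation}\label{eq:cost}
J(\theta):=J_\ell(\theta)+\lambda\|\theta\|_{L^2}^2,
\qquad
J_\ell(\theta):=\int_{\R^{2d}}\ell\big(\Phi^\theta_{(0,T)}(x),y\big)\,d\mu_0(x,y),
\end{equation}
where $\lambda>0$ is fixed. In practice one only has an empirical approximation $\mu_0^N$ of $\mu_0$, which defines functionals $J^N$ and $J^N_\ell$ in the same way. When $\lambda$ is large, a generalization bound linear in $W_1(\mu_0^N,\mu_0)$ was derived in \cite{BCFH} from a Pontryagin Maximum Principle. The main theorem of \cite{CFS} (Theorem~3.10; we use the numbering of the arXiv version) allows any $\lambda>0$. It states that, if the $J^N$ are $\eta$-strongly convex on a ball centered at a local minimizer $\theta^*$ of $J$, and if they have local minimizers $\theta^{*,N}$ in this ball, then the terminal losses of $\theta^{*,N}$ and $\theta^*$ differ by at most
\begin{equation}\label{eq:target}
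C\left(W_1(\mu_0^N,\mu_0)+\frac1{\sqrt\eta}\sqrt{W_1(\mu_0^N,\mu_0)}\right).
\end{equation}
Bounds of other kinds have been obtained by $\Gamma$-convergence for linear-control systems \cite{Scag}, by estimating the complexity of the class of networks \cite{Marion}, and by constructive controllability \cite{ALZ}.

\paragraph{From optimal values to generalization.}
The proof in \cite{CFS}, which is the only one we know of, studies how the flow depends on the control, and it does so for two purposes. The first is to transfer strong convexity from $J^N$ to $J$ through the convergence of the gradients. The second is to turn a bound on $\|\theta^{*,N}-\theta^*\|_{L^2}$ into a bound on the losses. Our contribution is to remove this study altogether. For the first purpose, it suffices to write strong convexity as an inequality between three values of the functional, which is preserved by pointwise limits. For the second, we view the loss at a minimizer as the \emph{optimal value minus the penalty}: optimal values are stable under uniform perturbations, and the penalty is an explicit quadratic that does not involve the dynamics.

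The remaining ingredients are known, and we include their short proofs. Propositions~\ref{prop:flow} and~\ref{prop:unif}, and the use of quadratic growth at both minimizers, are already in \cite{CFS}. The principle that optimal values are Lipschitz, and strongly convex minimizers are $\frac12$-H\"older, under perturbations of the data distribution is classical in stochastic programming; see \cite{RS,RR} and, for general perturbations, \cite{BS}.

\medskip\noindent
Section~\ref{sec:model} fixes the hypotheses on the dynamics. Section~\ref{sec:mf} contains the proof of the theorem, followed by a comparison with \cite{CFS}. The two applications of Gronwall's lemma that we need are written out in the Appendix.

\subsection*{Measure-theoretic preliminaries}
We write $\mathcal P_c(\R^n)$ for the compactly supported Borel probability measures on $\R^n$, and $f_\#\mu$ for the image of $\mu$ under a Borel map $f$. The Wasserstein distance between $\mu,\nu\in\mathcal P_c(\R^n)$ is
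\[
W_1(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int|z-z'|\,d\pi(z,z'),
\]
where $\Pi(\mu,\nu)$ consists of the probability measures on $\R^n\times\R^n$ with marginals $\mu$ and $\nu$. Euclidean balls $B_R(0)$ are taken to be closed.

\section{Dynamical Model}\label{sec:model}
Throughout, $T>0$ is fixed and controls belong to $L^2:=L^2([0,T],\R^m)$.

\begin{assum}\label{ass:F}
The field $\MF:[0,T]\times\R^d\times\R^m\to\R^d$ has the following properties.
\begin{enumerate}
\item[$(i)$] The map $t\mapsto\MF(t,x,\theta(t))$ is measurable for each $x\in\R^d$ and each $\theta\in L^2$.
\item[$(ii)$] For each $R>0$ there is $L_R>0$ such that, for a.e.\ $t$, all $x_1,x_2\in B_R(0)$ and all $\theta\in\R^m$,
\[
|\MF(t,x_1,\theta)-\MF(t,x_2,\theta)|\le L_R(1+|\theta|)|x_1-x_2|.
\]
\item[$(iii)$] There is $L>0$ such that $|\MF(t,x,\theta)|\le L(1+|x|)(1+|\theta|)$ for a.e.\ $t$ and all $x,\theta$.
\end{enumerate}
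\end{assum}

\begin{rmk}
These conditions are contained in \cite[Assumption~1]{CFS}, where $(i)$ results from measurability in $t$ and continuity in $\theta$. The growth bound $(iii)$ is displayed there as a consequence of $(ii)$, and it is used on the whole space in \cite[Lemma~A.1]{CFS}. We list it separately because $(ii)$ alone allows $\dot x=x^2$, whose flow need not exist up to time $T$. Its only role in our argument is to prevent blow-up and provide the radius $\bar R$ below.
\end{rmk}

Assumption~\ref{ass:F} holds for $\MF(t,x,\theta)=P_t\,\sigma(WP_tx+b)$, where $\theta=(W,b)$, the activation $\sigma$ is Lipschitz, and $P_t$ is a coordinate projection that is piecewise constant in $t$. This includes AutoencODEs, for which $P_t$ selects the active components, and it allows the ReLU without smoothing. The next statement is all that we use about the flow.

\begin{proposition}\label{prop:flow}
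Under Assumption~\ref{ass:F}, the flow of \eqref{eq:ode} is defined on $[0,T]$ for every $\theta\in L^2$. Given $R,M>0$, there are $\bar R>0$ and $\bar L\ge1$ such that
\[
|\Phi^\theta_{(0,t)}(x_1)|\le\bar R,
\qquad
|\Phi^\theta_{(0,t)}(x_1)-\Phi^\theta_{(0,t)}(x_2)|\le\bar L|x_1-x_2|
\]
whenever $t\in[0,T]$, $x_1,x_2\in B_R(0)$ and $\|\theta\|_{L^2}\le M$.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\section{Mean-field Analysis}\label{sec:mf}
In this section, we check that \eqref{eq:cost} is the functional considered in \cite{CFS}, we prove the generalization bound, and we compare the two arguments.

\subsection{Mean-field optimal control}
On the loss we impose the following condition, which is weaker than the $C^1$ regularity in \cite[Assumption~3]{CFS}.

\begin{assum}\label{ass:ell}
The function $\ell:\R^d\times\R^d\to\R$ is Lipschitz on bounded sets.
\end{assum}

In \cite{CFS} the terminal loss is written as $\int\ell\,d\mu^\theta_T$, where $t\mapsto\mu_t^\theta$ is a continuous curve in $(\mathcal P_c(\R^{2d}),W_1)$ that starts at $\mu_0$ and solves
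\[
\partial_t\mu^\theta_t+\nabla_x\cdot\big(\MF(t,x,\theta(t))\mu^\theta_t\big)=0
\]
in the sense of distributions. This agrees with \eqref{eq:cost} by the method of characteristics \cite[Lemma~8.1.6 and Proposition~8.1.8]{AGS}: if a velocity field is locally Lipschitz and grows at most linearly in space, with constants integrable in time, then the unique such curve is the image of $\mu_0$ under the flow. Thus $\mu_t^\theta=(\Phi^\theta_{(0,t)}\times\mathrm{Id})_\#\mu_0$ and $\int\ell\,d\mu_T^\theta=J_\ell(\theta)$. The continuity equation plays no further role.

A functional $f$ is \emph{$\eta$-strongly convex} on a convex set $\Gamma\subset L^2$ if
\begin{equation}\label{eq:sc}
f\big((1-\zeta)u+\zeta v\big)\le(1-\zeta)f(u)+\zeta f(v)-\frac\eta2\zeta(1-\zeta)\|u-v\|_{L^2}^2
\end{equation}
for all $u,v\in\Gamma$ and $\zeta\in[0,1]$. For differentiable $f$, this standard definition is equivalent to the $\eta$-strong monotonicity of the gradient used in \cite{CFS}. If $u\in\Gamma$ is a local minimizer, then the left-hand side of \eqref{eq:sc} is at least $f(u)$ for small $\zeta>0$. Subtracting $f(u)$, dividing by $\zeta$ and letting $\zeta\to0$, we obtain
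\begin{equation}\label{eq:growth}
f(u)+\frac\eta2\|u-v\|_{L^2}^2\le f(v)\qquad\text{for every }v\in\Gamma.
\end{equation}

\subsection{Finite particles approximation}
Recall that $J^N$ and $J_\ell^N$ are given by \eqref{eq:cost} with $\mu_0^N$ in place of $\mu_0$. We do not need $\mu_0^N$ to be empirical.

\begin{proposition}[Uniform closeness of the costs]\label{prop:unif}
Let Assumptions~\ref{ass:F}--\ref{ass:ell} hold, and let $\mu_0$ and $(\mu_0^N)_{N\ge1}$ be probability measures supported in $B_R(0)\subset\R^{2d}$. For every $M>0$ there is a constant $K$, depending only on $\MF,\ell,T,R,M$, such that
\begin{equation}\label{eq:unif}
|J^N(\theta)-J(\theta)|=|J^N_\ell(\theta)-J_\ell(\theta)|\le K\,W_1(\mu_0^N,\mu_0)
\qquad\text{whenever }\|\theta\|_{L^2}\le M.
\end{equation}
\end{proposition}
\begin{proof}
Take $\bar R,\bar L$ from Proposition~\ref{prop:flow}, and let $\Lambda$ be a Lipschitz constant of $\ell$ on $B_{\bar R}(0)\times B_R(0)$. Then $g(x,y):=\ell(\Phi^\theta_{(0,T)}(x),y)$ is Lipschitz on $B_R(0)\subset\R^{2d}$ with constant $K:=\Lambda\bar L$. For any $\pi\in\Pi(\mu_0^N,\mu_0)$,
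\[
|J^N_\ell(\theta)-J_\ell(\theta)|=\left|\int\big(g(z)-g(z')\big)\,d\pi(z,z')\right|\le K\int|z-z'|\,d\pi(z,z'),
\]
and we take the infimum over $\pi$.
\end{proof}

We can now prove \cite[Theorem~3.10]{CFS}. The loss of the trained control $\theta^{*,N}$ may be evaluated on $\mu_0$, as the notation of that statement suggests, or on $\mu_0^N$, as is done in its proof. We bound both quantities.

\begin{thm}\label{thm:main}
In the setting of Proposition~\ref{prop:unif}, suppose that $W_1(\mu_0^N,\mu_0)\to0$, and let $\theta^*$ be a local minimizer of $J$. Suppose that there are $\rho,\eta>0$ and $\bar N$ such that, for every $N\ge\bar N$, the functional $J^N$ is $\eta$-strongly convex on the ball $B_\rho(\theta^*)\subset L^2$ (open or closed) and has a local minimizer $\theta^{*,N}\in B_\rho(\theta^*)$. Let $K$ be the constant in \eqref{eq:unif} for $M:=\|\theta^*\|_{L^2}+\rho$. Then, for every $N\ge\bar N$, both
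\[
|J_\ell(\theta^{*,N})-J_\ell(\theta^*)|
\qquad\text{and}\qquad
|J^N_\ell(\theta^{*,N})-J_\ell(\theta^*)|
\]
are at most
\begin{equation}\label{eq:main}
2K\,W_1(\mu_0^N,\mu_0)+2\lambda M\sqrt{\frac{2K}{\eta}\,W_1(\mu_0^N,\mu_0)}.
\end{equation}
In particular, they are bounded by \eqref{eq:target} with $C=\max\{2K,\,2\lambda M\sqrt{2K}\}$.
\end{thm}

\begin{proof}
By \eqref{eq:unif}, $J^N\to J$ pointwise on $B_\rho(\theta^*)$, so $J$ also satisfies \eqref{eq:sc} on this ball. Fix $N\ge\bar N$, and set $\varepsilon:=K\,W_1(\mu_0^N,\mu_0)$ and $\delta:=\|\theta^{*,N}-\theta^*\|_{L^2}$. Applying first \eqref{eq:growth} and then \eqref{eq:unif}, we get
\begin{align*}
J^N(\theta^{*,N})+\tfrac\eta2\delta^2&\le J^N(\theta^*)\le J(\theta^*)+\varepsilon,\\
J(\theta^*)+\tfrac\eta2\delta^2&\le J(\theta^{*,N})\le J^N(\theta^{*,N})+\varepsilon.
\end{align*}
Together, these say that
\begin{equation}\label{eq:key}
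|J^N(\theta^{*,N})-J(\theta^*)|+\tfrac\eta2\delta^2\le\varepsilon.
\end{equation}
We now subtract the penalties. Since both controls have norm at most $M$, \eqref{eq:key} gives
\[
|J^N_\ell(\theta^{*,N})-J_\ell(\theta^*)|
\le\varepsilon+\lambda\Big|\|\theta^{*,N}\|_{L^2}^2-\|\theta^*\|_{L^2}^2\Big|
\le\varepsilon+2\lambda M\delta
\le\varepsilon+2\lambda M\sqrt{2\varepsilon/\eta}.
\]
By \eqref{eq:unif}, replacing $J^N_\ell(\theta^{*,N})$ with $J_\ell(\theta^{*,N})$ adds at most $\varepsilon$.
\end{proof}

\subsection{Non-smooth regime and previous result}
Nothing in this subsection is needed for Theorem~\ref{thm:main}. The original proof uses the ingredients above and, in addition, the following results of \cite{CFS}:
\begin{itemize}
\item the Lipschitz dependence of the flow on the control (Lemma~A.4);
\item the differentiability of the flow with respect to the control (Proposition~A.6);
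\item the estimates on the resolvent of the linearized system (Proposition~A.7);
\item the Fr\'echet differentiability of $J_\ell$ and the formula for its gradient (Lemma~3.4);
\item the convergence of $\nabla_\theta J^N$ to $\nabla_\theta J$ (second half of Proposition~3.9).
\end{itemize}
None of these has a counterpart in our proof. Accordingly, we have dropped the four conditions on the derivatives of $\MF$ in \cite[Assumption~2]{CFS}, the local Lipschitz continuity of $\MF$ in $\theta$, and the differentiability of $\ell$.

\begin{rmk}[The constant]
Our $C$ is independent of $N$ and $\eta$, and the square-root term in \eqref{eq:main} carries the factor $\lambda$, which is small in the regime that motivates \cite{CFS}. If one also wants uniformity as $\lambda\to\infty$, one can reinstate their hypothesis
\[
|\MF(t,x,\theta_1)-\MF(t,x,\theta_2)|\le L_R(1+|\theta_1|+|\theta_2|)|\theta_1-\theta_2|,\qquad x\in B_R(0),
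\]
and finish as they do. Indeed, two trajectories with the same starting point in $B_R(0)$ and controls of norm at most $M$ then satisfy \eqref{eq:gronwall} with $|x_1-x_2|$ replaced by $L_{\bar R}(\sqrt T+2M)\|\theta_1-\theta_2\|_{L^2}$. Hence $J_\ell$ is Lipschitz on $B_\rho(\theta^*)$ with constant $K':=KL_{\bar R}(\sqrt T+2M)$. By \eqref{eq:key} and \eqref{eq:unif}, the factor $2\lambda M$ in \eqref{eq:main} may then be replaced by $\min\{2\lambda M,K'\}$.
\end{rmk}

\begin{rmk}[The rate]
Under the hypotheses of Theorem~\ref{thm:main}, the exponent $\frac12$ cannot be improved. Take $d=m=T=\lambda=1$, $\MF(t,x,\theta)=\theta$ and $\ell(x,y)=|x-y|$, and let $\mu_0$ be uniform on $\{0\}\times[0,1]$. For $N\ge16$, put $h:=N^{-1/2}$ and let $\mu_0^N$ be the empirical measure of the points $(0,y_i)$, $1\le i\le N$, where $y_i=\frac14+h$ if $|\frac iN-\frac14|<h$, and $y_i=\frac iN$ otherwise. Then
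\[
W_1(\mu_0^N,\mu_0)\le\tfrac1{2N}+2h\big(2h+\tfrac1N\big)\le5h^2.
\]
The costs are $2$-strongly convex on $L^2$, and the losses depend only on $s=\int_0^1\theta\,dt$, so by Jensen's inequality it suffices to minimize over constant controls. For $s\in[0,1]$ we have $J_\ell(s)=s^2-s+\frac12$, whence $\theta^*\equiv\frac14$. At $s=\frac14+h$, the fraction $a$ of labels below $s$ is at most $\frac14-h$, and the fraction $b$ of labels not exceeding $s$ is at least $\frac14$. The one-sided derivatives of $J^N$ at $s$ therefore satisfy $2a-1+2s\le0\le2b-1+2s$, and $\theta^{*,N}\equiv\frac14+h$. Consequently,
\[
J_\ell(\theta^*)-J_\ell(\theta^{*,N})=\frac h2-h^2\ge\frac h4\ge\frac{1}{4\sqrt5}\sqrt{W_1(\mu_0^N,\mu_0)}.
\]
The loss in this example is not differentiable, and we make no claim of optimality within the smooth class of \cite{CFS}.
\end{rmk}

\appendix
\section{Appendix}
We use two textbook facts (see \cite[Chapter~I]{Hale}). The first is Carath\'eodory's theorem. If a field is measurable in $t$ and, on each compact set of states, is bounded and Lipschitz with constants integrable in $t$, then each Cauchy problem has a unique maximal solution, which is defined on all of $[0,T]$ if it stays bounded. The second is Gronwall's lemma. If $u$ is continuous, $a\ge0$ is integrable and $u(t)\le c+\int_0^ta(s)u(s)\,ds$ for all $t$, then $u(t)\le c\exp\int_0^ta(s)\,ds$.

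\begin{proof}[Proof of Proposition~\ref{prop:flow}]
By the Cauchy--Schwarz inequality, $\int_0^T(1+|\theta(s)|)\,ds\le S:=T+\sqrt T M$. Let $x(\cdot)$ be the maximal solution of \eqref{eq:ode} starting from a point of $B_R(0)$. By Assumption~\ref{ass:F}-$(iii)$,
\[
1+|x(t)|\le1+R+L\int_0^t(1+|\theta(s)|)(1+|x(s)|)\,ds.
\]
Gronwall's lemma gives $|x(t)|\le\bar R:=(1+R)e^{LS}$, so the solution exists on $[0,T]$. For the solutions starting from $x_1,x_2\in B_R(0)$, Assumption~\ref{ass:F}-$(ii)$ now yields
\begin{equation}\label{eq:gronwall}
|x_1(t)-x_2(t)|\le|x_1-x_2|+L_{\bar R}\int_0^t(1+|\theta(s)|)\,|x_1(s)-x_2(s)|\,ds,
\end{equation}
and Gronwall's lemma gives the second estimate with $\bar L:=e^{L_{\bar R}S}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALZ} A.~\'Alvarez-L\'opez, L.~Liverani and E.~Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

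\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{BS} J.~F.~Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{BCFH} B.~Bonnet, C.~Cipriani, M.~Fornasier and H.~Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. \emph{Nonlinear Anal.} 227 (2023), 113161.

\bibitem{Chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt and D.~Duvenaud. Neural ordinary differential equations. \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{CFS} C.~Cipriani, M.~Fornasier and A.~Scagliotti. From NeurODEs to AutoencODEs: a mean-field control framework for width-varying neural networks. \emph{European J. Appl. Math.}, published online in 2024. arXiv:2307.02279.

\bibitem{E} W.~E. A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.} 5 (2017), 1--11.

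\bibitem{EHL} W.~E, J.~Han and Q.~Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.} 6 (2019), article 10.

\bibitem{HR} E.~Haber and L.~Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems} 34 (2017), 014004.

\bibitem{Hale} J.~K.~Hale. \emph{Ordinary Differential Equations}. Wiley, 1969.

\bibitem{He} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{Proc. IEEE CVPR}, 2016, 770--778.

\bibitem{Marion} P.~Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.

\bibitem{RR} S.~T.~Rachev and W.~R\"omisch. Quantitative stability in stochastic programming: the method of probability metrics. \emph{Math. Oper. Res.} 27 (2002), 792--818.

\bibitem{RS} W.~R\"omisch and R.~Schultz. Stability of solutions for stochastic programs with complete recourse. \emph{Math. Oper. Res.} 18 (1993), 590--609.

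\bibitem{Scag} A.~Scagliotti. Deep learning approximation of diffeomorphisms via linear-control systems. \emph{Math. Control Relat. Fields} 13 (2023). arXiv:2110.12393.
\end{thebibliography}
\end{document}
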